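# Hypotrochoidic law for random matrices conditioned on a small cyclic correlation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $M$ be an $N\times N$ matrix with zero diagonal and i.i.d. real, bounded, symmetrically distributed entries rescaled to variance $1/N$, for instance random signs. Condition it on $\operatorname{Tr}M^k\ge\rho N$ and on a large fixed bound for its norm. We prove that, for every $k\ge3$ and every sufficiently small $\rho>0$ independent of $N$, the eigenvalues become uniformly distributed inside an explicit hypotrochoid, with no outliers. The entry law enters only through the limiting variance. For the same entries under a small polynomial tilt and the same norm bound, we prove the corresponding polytrochoid law.

---

Correlating the entries $M_{ij}$ and $M_{ji}$ of a large random matrix deforms its spectrum from a disc into an ellipse, whatever the distribution of the entries [1,2]. Aceituno, Rogers and Schomerus [3] asked what happens when the correlation runs around directed cycles of length $k\ge3$. For unit variance and $\operatorname{Tr}M^k/N=\rho$, a non-crossing expansion led them to predict a universal spectrum with boundary

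$$z_b(\varphi)=e^{-i\varphi}+\rho e^{i(k-1)\varphi}.\tag{1}$$

The prediction has since been applied to neural dynamics [4]. We know of no proof for a dense ensemble with a general entry law. The main obstacle is that each entry lies on order $N^{k-2}$ cycles, so the matrix does not split into independent pieces.

Three lines of work come close. First, hypotrochoids appear in cavity calculations for sparse regular digraphs [5] and in normal and complex matrix models [6]. Elbau and Felder [7] made the matrix-model picture rigorous. This relies on an explicit eigenvalue density, which is lost when the Gaussian reference measure is replaced. Second, physical arguments indicate that sign matrices with a trace Hamiltonian behave like continuous matrices at high temperature [8,9]; see also [10] on formal large deviations of Wigner matrices. These works concern singular values or Hermitian spectra. Third, non-Hermitian limit laws have been proved for independent entries [11], unconditional log-concave entries [12], regular digraphs [13] and polynomials in independent matrices [14]. None of these results covers a matrix conditioned on a large deviation.

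Here we impose the cyclic correlation on an i.i.d. matrix by conditioning. When the correlation is small, we determine both the limiting density and the limit of the spectrum as a set. The main step is an approximate Gaussian integration by parts, which holds in operator norm even for discrete entries.

*Conditioned matrices*.—Throughout, $\mu$ is a symmetric probability measure on $[-b,b]$ with variance one. The matrix $X$ has zero diagonal, $\mathbb P_0$ is the law under which its other entries are independent with law $\mu$, and $M=X/\sqrt N$. We write $\operatorname{tr}=N^{-1}\operatorname{Tr}$, and $\|\cdot\|$, $\|\cdot\|_2$ for the operator and Hilbert–Schmidt norms.

We say that the spectrum *fills* a compact domain $D$ if two things hold almost surely, for any coupling of the different sizes $N$:

- the empirical eigenvalue distribution converges weakly to the uniform probability measure $m_D$ on $D$;
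- the set of eigenvalues converges to $D$ in Hausdorff distance.

**Theorem 1.** *There is $K_0=K_0(\mu)$ such that, for every $K\ge K_0$ and $k\ge3$, there is $\rho_0>0$ with the following property. Fix $0<\rho<\rho_0$ and condition $\mathbb P_0$ on*

$$\operatorname{tr}M^k\ge\rho,\qquad \|M\|\le K.\tag{2}$$

*Then $\operatorname{tr}M^k\to\rho$ and $\operatorname{tr}MM^T\to\sigma^2$ almost surely, and the spectrum fills the domain bounded by the hypotrochoid*

$$z_b(\varphi)=r\big(e^{-i\varphi}+\alpha e^{i(k-1)\varphi}\big).\tag{3}$$

*Here $(r,\alpha,\sigma)$ is the unique solution near $(1,0,1)$ of*

$$\rho=\frac{r^k\alpha\,[1-\binom k2\alpha^2]}{q_\alpha},\qquad \sigma^2=r^2q_\alpha(1+\beta),\qquad \sigma^2=\frac{\int x^2e^{\beta x^2/(2\sigma^2)}d\mu}{\int e^{\beta x^2/(2\sigma^2)}d\mu},\tag{4}$$

*where $q_\alpha=1-(k-1)\alpha^2$ and $\beta=\alpha^2[1-\binom k2\alpha^2]/q_\alpha^2$.*

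The first two equations determine the curve from $\rho$ and $\sigma$ alone, which is the universality proposed in [3]. For signs, the theorem describes a uniformly chosen matrix satisfying (2), and

$$\sigma=1,\qquad \alpha=\rho+O(\rho^3),\qquad r=1+\tfrac{k-2}{2}\rho^2+O(\rho^4).$$

In this ensemble, therefore, Eq. (1) is correct to first order in $\rho$ but not to second order. The density is also uniform, whereas the expansion in [3] gives a non-uniform one.

The norm bound in (2) excludes a different mechanism. A block of positive entries with side of order $N^{1/2+1/k}$ would produce the required trace through a single large eigenvalue.

*Polytrochoid spectra*.—Several correlation orders can be imposed together by an exponential tilt. For a real polynomial $V(z)=\sum_{j=2}^dt_jz^j/j$, consider

$$d\mathbb P_V\propto e^{N\operatorname{Tr}V(M)}\,\mathbf 1_{\{\|M\|\le K\}}\,d\mathbb P_0.\tag{5}$$

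Among laws obeying the norm bound and having the same mean values of $\operatorname{tr}M^2,\dots,\operatorname{tr}M^d$, this one is closest to $\mathbb P_0$ in relative entropy.

**Theorem 2.** *For $K\ge K_0$ and $d\ge2$ there is $\epsilon>0$ such that the following holds under $\mathbb P_V$ whenever $\max_j|t_j|\le\epsilon$. The almost sure limits $\rho_j=\lim\operatorname{tr}M^j$ and $\sigma^2=\lim\operatorname{tr}MM^T$ exist and are deterministic. The spectrum fills the domain $D$ bounded by a polytrochoid*

$$\psi(u)=ru+\sum_{j=0}^{d-1}\alpha_ju^{-j},\qquad |u|=1.\tag{6}$$

*Among curves (6) with real coefficients near those of the unit circle, it is the only one satisfying*

$$\int z^j\,dm_D=\rho_j\quad(1\le j\le d),\qquad \int|z|^2dm_D+\frac{\operatorname{area}(D)}{2\pi}=\sigma^2.\tag{7}$$

We first study a smooth version of (5), and deduce both theorems at the end.

*Cavity identity*.—Choose an odd real function $f\in C_c^\infty(\mathbb R)$ with $f(s)=s$ for $|s|\le K+1$. Let $\chi(M)$ be the upper right block of $f\left(\begin{smallmatrix}0&M\\M^*&0\end{smallmatrix}\right)$, so that $\chi(M)=M$ when $\|M\|\le K+1$. Set

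$$H=N\operatorname{Tr}V(\chi(M)),\qquad d\nu\propto e^H\,d\mathbb P_0.$$

The law $\nu$ is invariant under conjugation by signed permutation matrices. Unless stated otherwise, probabilities refer to $\nu$.

Constants $C$ may depend on $\mu,K,d$ and on any fixed polynomial under discussion, but not on $N$ or $\epsilon$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(N^{-A})$ for every $A$. We write $Y\prec y$, or $Y=O_\prec(y)$, if $|Y|\le N^\delta y$ w.o.p. for every $\delta>0$. For polynomially bounded variables, a bound $Y\prec N^{-c}$ passes to conditional expectations. All estimates are uniform in $\max_j|t_j|\le\epsilon$.

For a word $P$ in the letters $a,a^*$, let $P(M)$ be its value at $M,M^T$, and let $\tau_N(P)=\mathbb E\operatorname{tr}P(M)$. Let $M'$ be $M$ without its first row and column, and let $\mathbb E_1$ be expectation given $M'$. Write $\mathbf r=(X_{1l})_{l>1}$, $\mathbf c=(X_{l1})_{l>1}$ and $\mathbf v=(\mathbf r,\mathbf c)$. For an off-diagonal site $e$, let $X^e$ be obtained by resampling $X_e$ from its conditional law given the other entries.

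**Lemma 3** (Appendix A). *For small $\epsilon$, every $F\in L^2(\nu)$ satisfies*

$$\operatorname{Var}F\le\sum_e\mathbb E\,|F(X^e)-F(X)|^2.\tag{8}$$

*Moreover:*

*(i) For some $K_1=K_1(\mu)$, the event $\mathcal G=\{\|M\|\le K_1,\ \max_e|\partial H/\partial X_e|\le(\log N)^{3/4}\}$ holds w.o.p.*

*(ii) Both $P(M)_{11}$ and $\operatorname{tr}P(M)$ equal $\tau_N(P)+O_\prec(N^{-1/2})$.*

*(iii) We have $\mathbb E_1\mathbf v=0$ and $\|\mathbb E_1\mathbf v\mathbf v^T\|\le C$. For $M'$-measurable matrices $A$, both $|A\mathbf v|$ and $\mathbf v^TA\mathbf v-\mathbb E_1\mathbf v^TA\mathbf v$ are $O_\prec(\|A\|_2)$.*

We take $K_0=\max(K_1+4b,2K_2)$, with the absolute constant $K_2$ of Appendix C. Define

$$S=\begin{pmatrix}\tau_N(aa^*)&\tau_N(a^2)\\ \tau_N(a^2)&\tau_N(aa^*)\end{pmatrix},\qquad B=\begin{pmatrix}\tau_N(aV'(a))&\tau_N(a^*V'(a))\\ \tau_N(a^*V'(a))&\tau_N(aV'(a))\end{pmatrix},$$

$$\begin{pmatrix}\lambda&\lambda'\\ \lambda'&\lambda\end{pmatrix}=(I+B)S^{-1},\qquad U'(z)=V'(z)-\lambda'z-\tau_N(V'(a)),\tag{9}$$

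with $U(0)=0$. Put $\Xi=\lambda M^T-U'(M)$ and $\boldsymbol\xi=(\sqrt N\,\Xi_{l1})_{l>1}$. By Lemma 3(ii), $\Xi_{11}\prec N^{-1/2}$. For a symmetric $2\times2$ matrix $\Gamma$, let $\mathcal S(\Gamma)$ be the second-moment matrix of the law proportional to $e^{x^T\Gamma x/2}\mu^{\otimes2}(dx)$.

**Proposition 4** (Appendix B). *For small $\epsilon$ we have $S=I+O(\epsilon)+o(1)$, and*

$$\|\mathbb E_1\boldsymbol\xi\mathbf r^T-I\|+\|\mathbb E_1\boldsymbol\xi\mathbf c^T\|\prec N^{-1/2},\tag{10}$$

$$S=\mathcal S(BS^{-1})+o(1).\tag{11}$$

We record a consequence. Splitting a walk at its first visit to vertex 1 gives

$$\sqrt N\,(M^n)_{l1}=\sum_{j=0}^{n-1}(M'^j\mathbf c)_l\,(M^{n-1-j})_{11}\qquad(l>1).$$

Thus $\boldsymbol\xi$ is a finite linear combination of vectors $A_j\mathbf v$. The matrices $A_j$ are $M'$-measurable and bounded w.o.p., and the coefficients are deterministic up to $O_\prec(N^{-1/2})$. The trace norm of a matrix $A$ is at most $\sqrt N\|A\|_2$. Lemma 3(iii) and (10) therefore give, for $M'$-measurable $A$,

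$$\mathbf r^TA\boldsymbol\xi=\operatorname{Tr}A+O_\prec(\|A\|_2),\qquad \mathbf c^TA\boldsymbol\xi\prec\|A\|_2.\tag{12}$$

*Limiting operator*.—We allow the potential to depend on $N$, provided that it converges to some $V$. Splitting a walk at its last visit to vertex 1 gives, for $l>1$,

$$\sqrt N\,P(M)_{1l}=\sum_{P=P_1aP_2}P_1(M)_{11}\big(\mathbf r^TP_2(M')\big)_l+\sum_{P=P_1a^*P_2}P_1(M)_{11}\big(\mathbf c^TP_2(M')\big)_l.$$

Insert this in $(P(M)\Xi)_{11}$ and use (12). Every limit point $\tau$ of $\tau_N$ then satisfies the Schwinger–Dyson equation

$$\tau\big(P\,(\lambda a^*-U'(a))\big)=\sum_{P=P_1aP_2}\tau(P_1)\tau(P_2).\tag{13}$$

Here $\lambda$ and $U$ are given by (9) with $\tau$ in place of $\tau_N$, so they lie within $C\epsilon$ of $1$ and $0$. Also $|\tau(P)|\le K^{|P|}$, where $|P|$ is the length of $P$.

Equation (13) is stable, by the contraction argument of [16]. Let $\tilde\tau$ be another tracial state with the same bound, solving (13) with parameters $\tilde\lambda,\tilde U$ in the same range. We allow $\tilde U$ to have complex coefficients. Put

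$$\Delta=\sup_P(4K)^{-|P|}\,|\tau(P)-\tilde\tau(P)|.$$

Every nonempty word, or its adjoint, is a cyclic rotation of some $Pa^*$. If $|P|=n$, the two right sides of (13) differ by at most

$$2\Delta\sum_{j<n}K^j(4K)^{n-1-j}\le\tfrac16\Delta(4K)^{n+1}.$$

The term containing $U'$ contributes a further $C\epsilon\Delta(4K)^{n+1}$, apart from the change in parameters. Hence, measuring polynomials by their coefficients,

$$\Delta\le C\big(|\lambda-\tilde\lambda|+|U-\tilde U|\big).\tag{14}$$

Suppose that $\tau$ and $\tilde\tau$ are both limit points. Then $\|B-\tilde B\|\le C\epsilon\Delta$, and (11) gives $\|S-\tilde S\|\le C\|B-\tilde B\|+C\epsilon\|S-\tilde S\|$. The right side of (14) is thus at most $C\epsilon\Delta$, so $\Delta=0$. Consequently $\tau_N$ converges, and its limit does not depend on how $V$ is approached.

To identify the limit, let $m$ be a compactly supported probability measure on $\mathbb C$. A $\mathrm{DT}(m,c)$ operator has the limiting $*$-moments of a sum of two independent matrices. One is diagonal with i.i.d. entries of law $m$. The other is strictly upper triangular with i.i.d. complex Gaussian entries of variance $c^2/N$. Dykema and Haagerup [15, Sec. 5] proved that its spectrum is $\operatorname{supp}m$ and its Brown measure is $m$. The latter means that $\tau(\log|z-a|)=\int\log|z-\zeta|\,dm(\zeta)$.

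**Proposition 5** (Appendix C). *Let $(\lambda,U)$ be real and within $C\epsilon$ of $(1,0)$, with $\deg U\le d$ and $\epsilon$ small. There is a unique real $\psi$ of the form (6) near the identity such that*

$$\lambda\psi(1/u)-U'(\psi(u))=\frac1{ru}+O(u^{-2})\qquad(u\to\infty).\tag{15}$$

*Its curve bounds a domain $D$ of area $\pi/\lambda$. The $\mathrm{DT}(m_D,\lambda^{-1/2})$ operator solves (13) and obeys $|\tau(P)|\le K^{|P|}$. With $G(z)=\int(z-\zeta)^{-1}dm_D(\zeta)$, the function*

$$\kappa(z)=\lambda\bar z-U'(z)-G(z)$$

*has no zero in $\psi(\{1<|u|\le3K\})$.*

By (14) and Lemma 3(ii), $M$ converges almost surely in $*$-moments to this operator, which we call $a$. Convergence of $*$-moments does not by itself control the eigenvalues of a non-normal matrix. Appendix D supplies the singular value bounds that give convergence of their distribution to $m_D$. We now exclude outliers.

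*Spectral boundary*.—Fix a small $\eta>0$ and set $\mathcal R=\psi(\{1+\eta\le|u|\le3K\})$.

**Proposition 6.** *For small $\epsilon$, w.o.p. $M$ has no eigenvalue in $\mathcal R$.*

*Proof.* Put $R=(z-M)^{-1}$, $Q=RR^*$ and $T=\operatorname{tr}Q$, with $T=\infty$ at eigenvalues. Define $R'$, $Q'$ and $T'=N^{-1}\operatorname{Tr}Q'$ from $M'$. We will show that for a large constant $L$, uniformly in $z\in\mathcal R$,

$$T(z)\notin[2L,3L]\quad\text{w.o.p.}\tag{16}$$

This suffices. On $\mathcal G$ we have $T\le1$ on the outer boundary of the connected set $\mathcal R$, so an eigenvalue in $\mathcal R$ forces $T=5L/2$ at some point. At that point $\|R\|=O(\sqrt N)$. Hence $T\in[2L,3L]$ at the nearest point of a fixed $N^{-2}$-net of $\mathcal R$, and a union bound applies.

Below, $\delta$ is a small constant chosen after $L$, and $C$ depends on neither. The spectrum of $a$ is $D$, and $\tau((z-a)^{-1})=G(z)$ off $D$. Runge's theorem and compactness give a finite list of polynomials such that each $z\in\mathcal R$ has one, $q$, with $\|1-q(a)(z-a)\|\le\delta$ and $|\tau(q(a))-G(z)|\le\delta$. By Lemma 3(ii), w.o.p.

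$$\big|e_1^T\big(1-q(M)(z-M)\big)\big|\le2\delta,\qquad |q(M)_{11}-G(z)|\le2\delta.\tag{17}$$

We first compare $T$ with $T'$. Let $s$ be the least singular value of $z-M'$, with unit singular vectors satisfying $(z-M')\mathbf u=s\tilde{\mathbf u}$. Let $R''$ be the inverse of $z-M'$ with the term $s^{-1}\mathbf u\tilde{\mathbf u}^*$ omitted. Work on the $M'$-measurable event $\|R''\|_2^2\le4LN$. By interlacing of singular values, this event contains $\{\min(T,T')\le4L\}$. Set

$$y=(1,R''\mathbf c/\sqrt N),\qquad \gamma=z-\mathbb E_1\,\mathbf r^TR''\mathbf c/N.$$

Lemma 3(iii) gives $|y|\prec1$ and $|\gamma|+\mathbb E_1|y|\le C\sqrt L$, as well as

$$(z-M)y=\big(z-\mathbf r^TR''\mathbf c/N,\ -\tilde{\mathbf u}\tilde{\mathbf u}^*\mathbf c/\sqrt N\big)=\gamma e_1+O_\prec(N^{-1/2}).\tag{18}$$

Multiplying by $e_1^Tq(M)$ and using (17), we get $|1-\gamma G|\le2\delta(|y|+|\gamma|)+o(1)$. The left side is $M'$-measurable, and $|y|\le C\sqrt L$ with conditional probability at least $1/2$. Therefore, when $\delta\sqrt L$ is small,

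$$|\gamma^{-1}-G(z)|\le C\delta\sqrt L\quad\text{w.o.p.}\tag{19}$$

If $T\le4L$, applying $R$ to (18) gives $|Re_1|\prec1$. Applying $R$ to

$$(z-M)(0,\mathbf u)=-N^{-1/2}(\mathbf r^T\mathbf u)\,e_1+s\,(0,\tilde{\mathbf u})$$

then gives $1\le O_\prec(N^{-1/2})+s\|R\|$. Thus $s^{-1}\le2\|R\|$ and $T'\le20L$.

When $T'\le20L$, the Schur complement formula gives

$$R_{11}^{-1}=z-\mathbf r^TR'\mathbf c/N=\gamma+O_\prec(N^{-1/2}),$$

$$R=(0\oplus R')+R_{11}\begin{pmatrix}1\\R'\mathbf c/\sqrt N\end{pmatrix}\begin{pmatrix}1&\mathbf r^TR'/\sqrt N\end{pmatrix}.$$

The last term has Hilbert–Schmidt norm $O_\prec(1)$. So on $\{\min(T,T')\le4L\}$ we have $T-T'\prec N^{-1/2}$ and $Q_{11}\prec1$. On the same event, the formula for $R$ and (12) yield

$$\begin{aligned}(Q\Xi)_{11}&=Q_{11}\Xi_{11}+\frac{R_{11}}N\mathbf r^TQ'\boldsymbol\xi+\frac{Q_{11}}N\mathbf c^TR'^*\boldsymbol\xi\\&=\frac{\mathbf r^TQ'\boldsymbol\xi}{\gamma N}+O_\prec(N^{-1/2}).\end{aligned}$$

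For $T'\le20L$ we have $\mathbf r^TQ'\boldsymbol\xi/N\prec1$. The trace norm of $Q'$ is $NT'$, so the operator norm estimate (10) gives

$$\mathbb E_1\,\mathbf r^TQ'\boldsymbol\xi/N=T'+O_\prec(N^{-1/2}).$$

Let $\Omega$ be a Lipschitz function with values in $[0,1]$, supported in $[L,4L]$ and equal to one on $[2L,3L]$. Put $\omega_j=\mathbb E\,\Omega(T)^j$ for $j\ge1$, and $\omega_0=1$. Write $\approx$ for equality up to $N^{o(1)}(N^{-1/2}\omega_{j-1}+N^{-j/2})$. On the negligible event where (19) fails, read $\gamma^{-1}$ as $G(z)$. Permutation invariance and the preceding estimates give

$$\mathbb E\big[\Omega(T)^j\operatorname{tr}Q\Xi\big]\approx\mathbb E\Big[\Omega(T')^j\,\frac{\mathbf r^TQ'\boldsymbol\xi}{\gamma N}\Big]\approx\mathbb E\big[\Omega(T)^j\,\gamma^{-1}T\big].$$

On the other hand, $R^*M^T=\bar zR^*-I$, and $(U'(M)-U'(z))R$ is bounded on $\mathcal G$. Hence $\operatorname{tr}Q\Xi=(\lambda\bar z-U'(z))T+O(\sqrt T)$ there. Comparing the two expressions and using (19), we find

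$$\big(|\kappa(z)|-CL^{-1/2}-C\delta\sqrt L-o(1)\big)\,\mathbb E[\Omega(T)^jT]\le N^{o(1)}\big(N^{-1/2}\omega_{j-1}+N^{-j/2}\big).$$

By Proposition 5, $\min_{\mathcal R}|\kappa|>0$. Choose $L$, and then $\delta$, so that the first factor is bounded below by a positive constant. Induction gives $\omega_j\le N^{-j/2+o(1)}$ for every $j$, which proves (16). ∎

*Removing the tilt*.—The conclusions above, and those of Appendix D, come from events that hold w.o.p. under $\nu$. They remain valid under any law whose density with respect to $\nu$ is at most a fixed power of $N$. Under such a law, $M$ converges almost surely in $*$-moments to $a$, and its spectrum fills $D$.

*Proof of Theorem 2.* The law $\mathbb P_V$ is $\nu$ conditioned on $\|M\|\le K$, so its density is at most 2 for large $N$. The triangular model for $a$ gives (7), since $1/(2\lambda)=\operatorname{area}(D)/(2\pi)$. At the unit disc, the linearization of (7) is $d\rho_j=d\alpha_{j-1}$ and $d(\sigma^2)=2\,dr$. The inverse function theorem gives uniqueness. ∎

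*Proof of Theorem 1.* Take $V=tz^k/k$. We first show that $U=V$. This requires an argument, because real matrices have no $k$-fold rotational symmetry.

Let $\omega=e^{2\pi i/k}$. The $*$-distribution $\tilde\tau$ of $\omega a$ solves (13) with $\tilde U(z)=U(\bar\omega z)$. The rotation multiplies $\tau(a^{k-1})$ and $\tau(a^*a^{k-1})$ by factors different from one, so both moments are at most $C\Delta$ in modulus. Hence

$$|B_{12}|+|\tau(V'(a))|\le C\epsilon\Delta.$$

Since $\mathcal S(\Gamma)$ is diagonal when $\Gamma$ is, (11) gives $|S_{12}|\le C|B_{12}|+C\epsilon|S_{12}|$. It follows that $|U-V|\le C\epsilon\Delta$, and so $|U-\tilde U|\le C\epsilon\Delta$. By (14), $\Delta=0$.

Write $\rho(t)=\tau(a^k)$. We now have $U=V$, $S=\sigma^2I$ and $B=t\rho(t)I$. Equation (15) is solved by $\psi(u)=r(u+\alpha u^{1-k})$, where

$$\lambda r^2q_\alpha=1,\qquad t=\alpha r^{-k}/q_\alpha.$$

Evaluating $\rho(t)=\frac{\lambda}{2\pi i}\oint_{\partial D}z^k\bar z\,dz$ by residues gives the first equation of (4), and hence $t\rho(t)=\beta$. Equation (9) reads $\lambda\sigma^2=1+\beta$, which is the second. Equation (11) is the third. These relations make $t$ and $\rho(t)$ smooth functions of $\alpha$, each equal to $\alpha+O(\alpha^3)$. Thus $\rho(t)$ is continuous and strictly increasing on $[0,\epsilon]$. Take $\rho_0=\rho(\epsilon)$.

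Fix $0<\rho<\rho_0$, and let $t$ satisfy $\rho(t)=\rho$. The $\nu$-probability of $\mathcal A=\{\operatorname{tr}\chi(M)^k\ge\rho\}$ is continuous in the coupling. It tends to 0 for couplings below $t$ and to 1 for couplings above $t$. Choose $t_N\to t$ so that it equals $1/2$. Then $\mathcal A=\{H\ge H_*\}$, with $H_*=t_N\rho N^2/k$.

Apply (8) to $\mathbf 1_{\mathcal A}$. The matrices in $\mathcal A$ that can leave $\mathcal A$ by a change of one entry have probability at least $1/(8N^2)$. On $\mathcal G$, such a change alters $H$ by at most $\log N$, since the Hessian of $H$ is bounded (Appendix A). For large $N$, therefore,

$$\nu\big(0\le H-H_*\le\log N,\ \|M\|\le K\big)\ge\frac1{9N^2}.$$

With respect to $\nu$, the law $\mathbb P_0$ conditioned on (2) has density proportional to $e^{-(H-H_*)}\mathbf 1_{\mathcal A}\mathbf 1_{\{\|M\|\le K\}}$. By the last display, this density is at most $9N^3$. The theorem follows. ∎

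*Discussion*.—For bounded symmetric entries under a norm bound, a small cyclic correlation produces a uniformly filled hypotrochoid. Because there are no outliers, Theorem 1 also determines linear stability in this ensemble: the largest real part of an eigenvalue converges to $r(1+\alpha)$. For signs this is $1+\rho+\frac{k-2}2\rho^2+O(\rho^3)$.

The threshold $\rho_0$ is independent of $N$ but is not explicit. We do not know whether the law persists up to $\alpha=1/(k-1)$, where the curve develops cusps. We make no claim about the sparse digraphs of [3] or about the sign-flipping algorithm used in its simulations, which define different ensembles.

## Appendix A: Concentration for the tilted ensemble

For a smooth function $F(X)$ and $j=1,2$, let $[F]_j$ be the least constant such that, for all $X$ and $j\le n\le6$,

$$|D^nF(X)[A_1,\dots,A_n]|\le[F]_j\prod_{i\le j}\|A_i\|_2\prod_{i>j}N^{-1/2}\|A_i\|.$$

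Write $f$ as a Fourier integral and use Duhamel's formula and Hölder's inequality. This bounds the Schatten $q$-norm of $D^n\chi[A_1,\dots,A_n]$ by $C_n$ times the product of the Schatten $q_i$-norms of the $A_i$, whenever $\sum_i1/q_i=1/q$. Consequently $[H]_2\le C\epsilon$. Likewise, $F=\sqrt N\,P(\chi(M))_{il}$ satisfies

$$[F]_1\le C,\qquad [F]_2\le CN^{-1/2}.\tag{A1}$$

*Finite differences.* Let all entries lie in $[-b,b]$. Let $\mathsf d_e^uF$ be the change in $F$ when $X_e$ is replaced by $u$, and put $|\mathsf dF|^2=\sum_e\sup_{|u|\le b}|\mathsf d_e^uF|^2$. For any values $u_e,u'_e\in[-b,b]$, let $J_{ee'}=\mathsf d_e^{u_e}\mathsf d_{e'}^{u'_{e'}}F$ for $e\ne e'$, and $J_{ee}=0$. We claim that

$$|\mathsf dF|\le C_b[F]_1,\qquad \|J\|\le C_b[F]_2.\tag{A2}$$

Let $E_e$ be the matrix units, $\circ$ the entrywise product, and $\varepsilon_2,\dots,\varepsilon_n$ independent random sign matrices. For any array $\phi$,

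$$\sum_e\phi_eE_e^{\otimes n}=\mathbb E\big[(\phi\circ\varepsilon_2\circ\dots\circ\varepsilon_n)\otimes\varepsilon_2\otimes\dots\otimes\varepsilon_n\big].$$

Recall that $\mathbb E\|\varepsilon_i\|\le C\sqrt N$. It follows that the vector $(\partial_e^nF)_e$ has norm at most $C[F]_1$ for $n=1,2$. Using the identity twice, the matrix $(\partial_e^n\partial_{e'}^{n'}F)_{e,e'}$ has norm at most $C[F]_2$ for $n,n'\ge1$ with $n+n'\le5$.

Now expand the differences by Taylor's formula. For the first difference, the remainders of order three are $O([F]_1/N)$. For the second, those of order six are $O([F]_2/N^2)$. There are fewer than $N^2$ sites, and deleting the diagonal of a matrix at most doubles its norm. This proves (A2).

*Poincaré inequality.* We prove (8) for every law proportional to $e^Fd\mathbb P_0$ with $[F]_2\le\delta_0(b)$. The proof is unchanged when some entries are frozen at values in $[-b,b]$. It uses the Bochner method of [17]; for related results on the hypercube see [18,19].

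Let $\nu_e$ be the conditional law at $e$. Set $\mathcal Lg=\sum_e\int\mathsf d_e^ug\,\nu_e(du)$ and

$$\mathcal E(g)=-\mathbb E\,g\mathcal Lg=\tfrac12\sum_e\mathbb E\int(\mathsf d_e^ug)^2\nu_e(du).$$

Then

$$\mathbb E(\mathcal Lg)^2=\mathcal E(g)+\sum_{e\ne e'}\mathbb E\iint\mathsf d_e^ug\;\mathsf d_{e'}^{u'}g\;\nu_e(du)\nu_{e'}(du').$$

Given the other entries, let $k_{ee'}(u,u')$ be the density of $(X_e,X_{e'})$ with respect to the product of its two marginals. Multiply the measure in the $(e,e')$ term by $k_{ee'}(u,u')$. Relative to the marginals, its density becomes

$$k_{ee'}(X_e,X_{e'})\,k_{ee'}(u,X_{e'})\,k_{ee'}(X_e,u')\,k_{ee'}(u,u').$$

This is invariant under $X_e\leftrightarrow u$ and under $X_{e'}\leftrightarrow u'$. The weighted term therefore equals one quarter of the integral of $(\mathsf d_e^u\mathsf d_{e'}^{u'}g)^2$, and is nonnegative.

It remains to bound the terms weighted by $1-k_{ee'}$. With $J=\mathsf d_e^u\mathsf d_{e'}^{u'}F$,

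$$k_{ee'}=\frac{e^J\iint e^J\,d\nu_e\,d\nu_{e'}}{\int e^J\,d\nu_e\int e^J\,d\nu_{e'}}.$$

Fix $X$ and draw all the $u_e,u'_e$ independently from the laws $\nu_e$. The part of the matrix $(k_{ee'}(u_e,u'_{e'})-1)_{e\ne e'}$ that is linear in $J$ is a signed sum of four averages of matrices covered by (A2). The remainder is bounded entrywise by a constant times $J^2$ and its partial averages. Its row and column sums are therefore $O(\delta_0^2)$. The whole matrix has norm $O(\delta_0)$, so

$$\mathbb E(\mathcal Lg)^2\ge(1-C_b\delta_0)\mathcal E(g)\ge\tfrac12\mathcal E(g).$$

The kernel of $\mathcal L$ consists of the constants. The spectral theorem gives $\operatorname{Var}g\le2\mathcal E(g)$, which is (8).

*Consequences.* For Hilbert-space-valued $g$, apply (8) first to the coordinates of $g$, and then to $|g-\mathbb Eg|^{q/2}$ for $q=4,8,\dots$, as in [20]. By reversibility only decreasing jumps need to be counted, and we obtain

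$$\|g-\mathbb Eg\|_{L^q}\le C_q\big\||\mathsf dg|\big\|_{L^q}.\tag{A3}$$

A linear tilt does not change $[F]_2$. Hence $\theta\cdot X$ has variance at most $4b^2|\theta|^2$ under every linear tilt, and

$$\mathbb E\,e^{\theta\cdot(X-\mathbb EX)}\le e^{2b^2|\theta|^2}.\tag{A4}$$

Sign conjugation gives $\mathbb EX=0$ and $\mathbb E_1\mathbf v=0$. A net argument using (A4) gives $\|M\|\le K_1(\mu)$ with probability at least $1-e^{-N}$.

Next let $F=\sqrt N\,V'(\chi(M))_{li}$ with $i\ne l$. It has mean zero, and it equals $\partial H/\partial X_{il}$ when $\|M\|\le K$. By (A1), $[H+sF]_2\le\delta_0$ for $|s|\le c\sqrt N$. So $F$ has bounded variance under these tilts, and $\mathbb Ee^{sF}\le e^{Cs^2}$ in that range. This proves Lemma 3(i).

Part (ii) follows from (A1)–(A3) and permutation invariance. For (iii), apply (A3) conditionally on $M'$, first to $A\mathbf v$ and then to $\mathbf v^TA\mathbf v$. The required bounds are

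$$|\mathsf d(A\mathbf v)|\le C\|A\|_2,\qquad |\mathsf d(\mathbf v^TA\mathbf v)|\le C|(A+A^T)\mathbf v|+C\|A\|_2.$$

## Appendix B: Cavity calculation for the integration by parts formula

We begin with an estimate for random projections. It is a vector-valued discrete counterpart of the second-order concentration argument of Bobkov, Chistyakov and Götze [21].

**Lemma 7.** *Let $\pi$ be a law on $[-b,b]^n$, $n\le2N$, that is invariant under $v\mapsto-v$ and satisfies (A3) and (A4). Let $\Sigma$ be its covariance, and let $g$ be even and centered with $\|g\|_{L^4}\le C$. For a complex matrix $A$ and $w\sim\pi$, put $\theta=Aw/\sqrt N$. Then*

$$\Psi(\theta):=\int(v-\Sigma\theta)e^{\theta\cdot v}\pi(dv)\lesssim N^{-1},\qquad \int g(v)\,v\,e^{\theta\cdot v}\pi(dv)\lesssim N^{-1/2}.$$

*Here $Y\lesssim y$ means that the Euclidean norm of $Y$ has $L^q$ norm at most $C_qe^{C\|A\|^2}y$ for every $q$, with $C$ independent of $q$.*

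*Proof.* Put $v^{[1]}=v$, $v^{[2]}=vv^T-\Sigma$ and $v^{[3]}_{ijl}=v_iv_jv_l-\Sigma_{ij}v_l-\Sigma_{il}v_j-\Sigma_{jl}v_i$. These tensors are centered, and $\operatorname{Var}\langle Y,v^{[j]}\rangle\le C\|Y\|_2^2$ by (A3) and induction on $j$. For example, when $j=3$ and $Y$ is symmetric, changing $v_e$ by $s$ changes the form by

$$3s\langle Y_e,v^{[2]}\rangle+3s^2\langle Y_{ee},v\rangle+s^3Y_{eee}.$$

By duality,

$$\Big\|\int v^{[j]}F\,d\pi\Big\|_2\le C\|F\|_{L^2},\qquad j=1,2,3.\tag{B1}$$

Next let $F(\theta)$ be entire and tensor-valued, with Euclidean norm at most $Ce^{C|\theta|^2}$. Changing one coordinate of $w$ moves $\theta$ by $O(N^{-1/2})$ times a column of $A$. Apply (A3), expanding to first or second order and bounding the remainders by Cauchy's estimates. For $y\le1$ this gives

$$\begin{aligned}DF\lesssim1\ &\Longrightarrow\ F-\mathbb EF\lesssim N^{-1/2},\\ DF\lesssim y,\ D^2F\lesssim1\ &\Longrightarrow\ F-\mathbb EF\lesssim yN^{-1/2}+N^{-1}.\end{aligned}\tag{B2}$$

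Let $\phi=\int e^{\theta\cdot v}d\pi$ and $\phi_j=\int v^{[j]}e^{\theta\cdot v}d\pi$. By (A4) and (B1), all four obey the required growth bound. Differentiation gives

$$D\Psi=\phi_2-\Sigma\theta\,\phi_1^T,\qquad \partial_j\partial_l\Psi_i=(\phi_3)_{ijl}+\Psi_i\Sigma_{jl}-(\Sigma\theta)_i(\phi_2)_{jl}.$$

The function $\Psi$ is odd, so $\mathbb E\Psi=0$, and (B2) gives $\Psi\lesssim N^{-1/2}$. Since $\|\Sigma\|_2\le C\sqrt N$, we get $D^2\Psi\lesssim1$. Hence $D\Psi-\mathbb ED\Psi\lesssim N^{-1/2}$.

To bound the mean, put $\tilde\phi(v)=\phi(A^Tv/\sqrt N)$. By (B2), its standard deviation is $\lesssim N^{-1/2}$. So (B1) gives

$$\mathbb E\phi_2=\int v^{[2]}\tilde\phi\,d\pi\lesssim N^{-1/2},\qquad \mathbb E\,\theta\phi_1^T=N^{-1/2}A\,\mathbb E\,w\phi_1^T\lesssim N^{-1/2}.$$

Thus $D\Psi\lesssim N^{-1/2}$, and the second line of (B2) gives $\Psi\lesssim N^{-1}$.

For the other claim, let $F_0=\int g\,e^{\theta\cdot v}d\pi$. Its mean is $\int g\tilde\phi\,d\pi\lesssim N^{-1/2}$, so $F_0\lesssim N^{-1/2}$ by (B2). The function $F_1=\int g\,v\,e^{\theta\cdot v}d\pi$ is odd, and

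$$DF_1=\int g\,v^{[2]}e^{\theta\cdot v}d\pi+\Sigma F_0\lesssim1.$$

Apply (B2) once more. ∎

*Removing two vertices.* Condition on the minor $M''$ without vertices 1 and 2, and suppose that $\|M''\|\le K_1$. Then $\|M\|\le K$ for all values of the remaining entries, so $H$ is a polynomial in them. Let $v,w\in\mathbb R^{2N-4}$ list the row and column entries of $X$ joining vertices 1 and 2, respectively, to the minor. Let $x=(X_{12},X_{21})^T$.

Sorting closed walks by which of the two vertices they visit gives

$$H=H_0+H_1(v)+H_1(w)+W(v,w,x).$$

The law $\pi\propto e^{H_1}\mu^{\otimes(2N-4)}$ satisfies the hypotheses of Lemma 7, by Appendix A.

Let $A_1,\dots,A_m$ be the matrices $\left(\begin{smallmatrix}0&M''^j\\0&0\end{smallmatrix}\right)$, $0\le j\le d-2$, and their transposes. Put

$$\Theta=N^{-1/2}(A_1w,\dots,A_mw),\qquad y=\Theta^Tv,\qquad \zeta=(x,y),\qquad s_i(v)=v^TA_iv/N.$$

Cut each walk contributing to $W$ at its visits to $\{1,2\}$. Pieces returning to the same vertex sum to coordinates of $s(v)$ or $s(w)$. Pieces joining the two vertices sum to coordinates of $\zeta/\sqrt N$, and their number is even and positive. Thus $W/N$ is a polynomial in the bounded variables $s(v)$, $s(w)$ and $\zeta/\sqrt N$. Its coefficients are $O(\epsilon)$, and all its terms have positive even degree in $\zeta$. In particular $|W|\le C\epsilon|\zeta|^2$.

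Since $\|\Theta\|\le C$, the vector $y$ is subgaussian under $\pi(dv)$, uniformly in $w$. For small $\epsilon$, the function $e^{C\epsilon|\zeta|^2}$ is therefore bounded in $L^8$, and $\int e^Wd\pi(v)\,d\mu^{\otimes2}(x)$ lies between two positive constants. So the true law of $w$ given $M''$ has bounded density with respect to $\pi$, and estimates valid w.o.p. under $\pi$ apply to it. The expectation $\mathbb E_1$ fixes $w$ and integrates $(v,x)$ with weight $e^W$.

Let $\bar s=\int s\,d\pi$. All $L^q$ norms of $s(v)-\bar s$ are $O(N^{-1/2})$. Let

$$W_2=\tfrac12x^TW_{xx}x+x^TW_{xy}y+\tfrac12y^TW_{yy}y$$

be the part of $W$ that is quadratic in $\zeta$, with $s(v)$ replaced by $\bar s$. Its coefficients are $O(\epsilon)$. Write $\langle\cdot\rangle$ for expectation under the law proportional to $e^{W_2}\pi(dv)\mu^{\otimes2}(dx)$.

*Approximate integration by parts.* Let $F$ be $e^{W_2}$ times a polynomial in $\zeta$ of degree at most three with bounded coefficients. We claim that, uniformly in such $F$ and in $x\in[-b,b]^2$,

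$$\int vF\,d\pi-\Sigma\Theta\int\nabla_yF\,d\pi\prec N^{-1},\qquad \int(s_i(v)-\bar s_i)\,vF\,d\pi\prec N^{-1}.\tag{B3}$$

For an exponential $e^{\omega\cdot y}$ with $\omega\in\mathbb C^m$, Lemma 7 bounds both expressions by $C_qe^{C|\omega|^2}/N$ in $L^q$. Both are entire in $\omega$. By the mean value inequality, their suprema with weight $e^{-C'|\omega|^2}$ are $O_\prec(N^{-1})$ for some $C'$.

It remains to write $F$ as a superposition of exponentials. We have $e^{y^TW_{yy}y/2}=\mathbb E\exp(y\cdot W_{yy}^{1/2}\mathbf g)$, where $\mathbf g$ is a standard Gaussian vector and the square root may be complex. Polynomial factors come from Cauchy's formula in $\omega$. For small $\epsilon$, the integral of $e^{C'|\omega|^2}$ against the total variation of the resulting measure is bounded. This proves (B3).

Put $h=\nabla_xW=\sqrt N\,(V'(M)_{21},V'(M)_{12})^T$. We have $\langle xx^T\rangle=I+O(\epsilon)$. Hence there is a bounded $M'$-measurable matrix $\Lambda_2$ such that $\varrho=\Lambda_2x-\nabla_xW_2$ satisfies $\langle x\varrho^T\rangle=I$. The first estimate in (B3) gives

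$$\begin{aligned}\langle v\varrho^T\rangle&=\Sigma\Theta\big(-W_{xy}^T+W_{xy}^T\langle x\varrho^T\rangle+W_{yy}\langle y\varrho^T\rangle\big)+O_\prec(N^{-1})\\&=\Sigma\Theta W_{yy}\Theta^T\langle v\varrho^T\rangle+O_\prec(N^{-1}).\end{aligned}$$

Since $\|\Sigma\Theta W_{yy}\Theta^T\|\le C\epsilon$, we conclude that $\|\langle v\varrho^T\rangle\|_2\prec N^{-1}$.

We now return to the true weight. Taylor's formula gives

$$(\Lambda_2x-h)e^W=\varrho\,e^{W_2}+\sum_i(s_i(v)-\bar s_i)F_i+F_{\rm rem}.$$

Each $F_i$ is covered by (B3), and $F_{\rm rem}$ is at most

$$C\big(|s(v)-\bar s|^2+N^{-1}\big)(1+|\zeta|)^Ce^{C\epsilon|\zeta|^2},$$

which is $O(N^{-1})$ in $L^2$. Using (B3), and (B1) for the remainder, we get

$$\|\mathbb E_1(\Lambda_2x-h)v^T\|_2\prec N^{-1},\qquad \mathbb E_1(\Lambda_2x-h)x^T=I+O_\prec(N^{-1/2}).\tag{B4}$$

*The law of $x$.* Let $\bar y(x)$ be the mean of $y$ given $x$ under $\langle\cdot\rangle$, and put $\mathsf C=\Theta^T\Sigma\Theta$. Taking $F=e^{W_2}$ in (B3) gives $\bar y=\mathsf C(W_{xy}^Tx+W_{yy}\bar y)+O_\prec(N^{-1})$. Hence

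$$\nabla_x\log\int e^{W_2}d\pi=W_{xx}x+W_{xy}\bar y=\Gamma_2x+O_\prec(N^{-1}),$$

where $\Gamma_2=W_{xx}+W_{xy}(I-\mathsf CW_{yy})^{-1}\mathsf CW_{xy}^T$ is symmetric and $O(\epsilon)$. Up to errors $O_\prec(N^{-1/2})$, it follows that

$$\mathbb E_1xx^T=\mathcal S(\Gamma_2),\qquad \mathbb E_1hx^T=\Gamma_2\mathcal S(\Gamma_2),\qquad \Lambda_2=\Gamma_2+\mathcal S(\Gamma_2)^{-1}.\tag{B5}$$

*Independence of the second vertex.* Replacing vertex 2 by any $l>1$ defines $x_l,h_l,\Lambda_l,\Gamma_l$. The matrix $\Gamma_2$ is a Lipschitz function of $\bar s$, $s(w)$ and $\mathsf C$. Up to $O_\prec(N^{-1/2})$, these consist of the numbers $N^{-1}\operatorname{Tr}(A_i\Sigma)$ and $N^{-1}\operatorname{Tr}(A_i^T\Sigma A_j\Sigma)$.

Pad all matrices with zeros. The law of $v$ given $M'$ has an $L^2$-bounded density with respect to $\pi$. By (B1), $\Sigma$ differs from $\mathbb E_1\mathbf v\mathbf v^T$ by $O(1)$ in Hilbert–Schmidt norm. Each $A_i$ also differs by $O(1)$ in that norm from its analogue built from $M'$. These replacements change the normalized traces by $O(N^{-1/2})$. Therefore $\Gamma_l=\Gamma+O_\prec(N^{-1/2})$, where $\Gamma=O(\epsilon)$ depends on $M'$ but not on $l$.

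The entries of $N^{-1}\sum_lx_lx_l^T$ and $N^{-1}\sum_lh_lx_l^T$ are $(1,1)$ entries of polynomials in $M,M^T$. By Lemma 3(ii), these averages equal $S$ and $B$ up to $O_\prec(N^{-1/2})$. Averaging (B5) over $l$ gives, to the same accuracy,

$$S=\mathcal S(\Gamma),\qquad B=\Gamma S,\qquad \Lambda_l=(I+B)S^{-1}.$$

This proves (11) and the estimate for $S$.

Finally, consider the matrix with $2\times2$ blocks $\mathbb E_1(\Lambda_lx_l-h_l)x_{l'}^T$. By (B4), its block diagonal is $I+O_\prec(N^{-1/2})$, and the rest has Hilbert–Schmidt norm $O_\prec(N^{-1/2})$. Replacing every $\Lambda_l$ by $(I+B)S^{-1}$ costs $O_\prec(N^{-1/2})$ in operator norm, by Lemma 3(iii). The first component of $(I+B)S^{-1}x_l-h_l$ is $\xi_l$. This proves (10).

## Appendix C: Identification of the limit through a Gaussian model

*The domain.* The construction follows [6,7]. Matching the coefficients of $u^{d-1},\dots,u^{-1}$ in (15) gives $d+1$ equations. At $U=0$ they read $\alpha_j=0$ and $\lambda r=1/r$, so the implicit function theorem applies. For small $\epsilon$, $\psi$ is injective on $|u|\ge1$ and maps $|u|>1$ onto the complement of a closed Jordan domain $D$.

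Define $G(z)=\lambda\bar z-U'(z)$ on $D$, and $G(\psi(u))=\lambda\psi(1/u)-U'(\psi(u))$ outside $D$. This function is continuous. It satisfies $\partial_{\bar z}G=\lambda\mathbf 1_D$, and $G\sim1/z$ at infinity by (15). Hence $\operatorname{area}(D)=\pi/\lambda$, and $G$ is the Cauchy transform of $m_D$.

Thus $\kappa=0$ on $D$. For $u=se^{i\varphi}$ with $1<s\le3K$,

$$\kappa(\psi(u))=\lambda\big(\psi(\bar u)-\psi(1/u)\big)=\lambda e^{-i\varphi}(s-s^{-1})(1+O(\epsilon))\ne0.$$

Let $\Phi_0=\lambda|z|^2-2\operatorname{Re}U(z)$ and $\Phi=\Phi_0-2\int\log|z-\zeta|\,dm_D(\zeta)$. Then $\partial_z\Phi=\kappa$. So $\Phi$ is constant on $D$, and by the last display it increases along each curve $s\mapsto\psi(se^{i\varphi})$.

We use two results of [7]. By Corollary 3.5 there, a measure for which $\Phi$ is constant on its support and no smaller elsewhere is the equilibrium measure. Thus $m_D$ is the equilibrium measure of $\Phi_0$ on the disc $|z|\le K/2$. By Theorem 4.1 there, any fixed number of particles of the gas

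$$\prod_{i<j}|z_i-z_j|^2\,e^{-N\sum_i\Phi_0(z_i)},\qquad |z_i|\le K/2,\tag{C1}$$

converge in law to independent samples from $m_D$.

*The operator.* Give a complex matrix $Z$ the density proportional to

$$\exp\big(-N\lambda\operatorname{Tr}ZZ^*+2N\operatorname{Re}\operatorname{Tr}U(Z)\big),$$

restricted to spectral radius at most $K/2$. In Schur form [22], $Z$ is $\operatorname{diag}(z_i)+Y$. The $z_i$ follow (C1), and $Y$ is an independent strictly upper triangular Gaussian matrix with entry variance $1/(\lambda N)$. By Wick's formula, each expected $*$-moment is a combination of joint moments of finitely many $z_i$, with nonnegative weights of bounded sum. Hence $Z$ converges in $*$-moments to $\mathrm{DT}(m_D,\lambda^{-1/2})$.

Consider a second model, with $U(\chi(Z))$ in place of $U(Z)$ and no restriction. Its log-density has Hessian at most $-N$, so Lipschitz functions have Gaussian concentration. By unitary invariance its mean is a multiple of $I$. That multiple is $O(\epsilon)$, because the gradient of the log-density has mean zero.

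A net argument gives an absolute constant $K_2\ge2$ such that, w.o.p., $\|Y\|\le K_2$ in the first model and $\|Z\|\le K_2$ in the second. Recall that $K\ge2K_2$. Both models therefore give overwhelming probability to the matrices with spectral radius at most $K/2$ and norm at most $K$. Their densities are proportional on that set, so they have the same limit, and it obeys $|\tau(P)|\le K^{|P|}$.

In the second model, integrate $\sum_{i,j}\partial P(Z)_{ij}/\partial Z_{ij}$ by parts. This gives

$$\mathbb E\operatorname{tr}\big[P(Z)(\lambda Z^*-U'(Z))\big]=\sum_{P=P_1aP_2}\mathbb E\big[\operatorname{tr}P_1(Z)\operatorname{tr}P_2(Z)\big]+o(1).$$

The traces concentrate, so the limit solves (13). This proves Proposition 5.

## Appendix D: Small singular values and the spectral density

The only anti-concentration we need is a robust form of Odlyzko's bound [23] for a row lying near a subspace of large codimension. For $N^{1/4}\le p\le N$, put

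$$L_p=\min\{\sqrt{N/p},(\log N)^{3/4}\},\qquad \theta_p=e^{-C_0L_p},$$

where $C_0$ is a large constant. Then $\theta_pp\ge N^{1/5}$ for large $N$.

**Lemma 8.** *Let $x$ be the $i$th row of $X$. Let $\Pi$ be a complex orthogonal projection of rank at least $p$, and $y$ a vector, both determined by the other rows. For large $N$,*

$$\nu\big(\mathcal G\cap\{|\Pi x-y|\le\theta_pp/\sqrt N\}\big)\le e^{-\theta_pp}.$$

*Proof.* We use restricted invertibility [24, Theorem 2]. Let $A$ be a real positive semidefinite matrix of size at most $N$, with $\|A\|\le1$. Then $A$ has a principal submatrix of size $\lfloor\operatorname{Tr}A/4\rfloor$ whose least eigenvalue is at least $\operatorname{Tr}A/(4N)$.

Apply this to $\operatorname{Re}\Pi$ with index $i$ deleted. We obtain a set of $n=\lceil p/8\rceil$ coordinates on which its least eigenvalue is at least $(p-1)/(4N)$. Condition on all other entries. The event then becomes a set $\mathcal B\subset[-b,b]^n$ of diameter at most $C\theta_p\sqrt p$.

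Fix $x^0\in\mathcal B$. For each coordinate $e$, choose $I_e$ to be $[1/2,b]$ or $[-b,-1/2]$, at distance at least $1/2$ from $x^0_e$. Both intervals have $\mu$-measure at least some $c>0$. Call $e$ *marked* if $x_e\in I_e$, and put $\ell=\lceil\theta_pp\rceil$. Every point of $\mathcal B$ has at most $C\theta_p^2p\le\ell$ marked coordinates.

On $\mathcal G$ we have $\|V'(M)\|\le1$, so the gradient of $H$ in our $n$ coordinates has norm at most $L_p\sqrt p$. Each point of $\mathcal B$ thus has at least $n/2$ unmarked coordinates with $|\partial_eH|\le CL_p$. Move any $\ell$ of them into their intervals $I_e$. Since the Hessian is bounded, $H$ decreases by at most $CL_p\ell$. The new point has at most $2\ell$ marked coordinates, so it is compatible with at most $4^\ell$ choices of the moved set.

Integrate over the new values and sum over the moved sets. The conditional probability of $\mathcal B$ then satisfies

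$$\mathbb P(\mathcal B)\binom{\lceil n/2\rceil}{\ell}c^\ell e^{-CL_p\ell}\le4^\ell.$$

Thus $\mathbb P(\mathcal B)\le(Ce^{CL_p}\theta_p)^\ell\le e^{-\ell}$ when $C_0$ is large. ∎

*Intermediate singular values.* Fix $z$ and $N^{1/4}\le p\le N/3$, and keep the first $N-p$ rows of $M-z$. By Lemma 8, w.o.p. each is at distance at least $\theta_pp/N$ from the span of the others. The sum of the inverse squares of these distances equals the sum of the inverse squares of the singular values of this submatrix [11]. With singular values in decreasing order, interlacing gives

$$s_{N-2p}(M-z)\ge\theta_p(p/N)^{3/2}\ge e^{-C\sqrt{N/p}}\quad\text{w.o.p.}\tag{D1}$$

*The least singular value.* As in [25], a subexponential lower bound is enough. Let $p=\lceil N^{1/4}\rceil$, take $z_0$ in a fixed bounded set, and write $Y=M-z_0$. We claim that w.o.p., for every $i$, there are a monic polynomial $q_i$ of degree $p-1$ and a vector $v_i$ such that

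$$q_i(Y)e_i=Y^pv_i,\qquad |v_i|\le N.\tag{D2}$$

Define $E_0=\{0\}$ and $E_{j+1}=\{v:Yv\in E_j+\mathbb Ce_i\}$. These are the null-controllable subspaces of linear control theory. They increase with $j$ and do not depend on row $i$. By induction, $Y^jE_j\subset\operatorname{span}(e_i,\dots,Y^{j-1}e_i)$. It therefore suffices to find $v$ with $Yv\in e_i+E_{p-1}$ and $|v|\le N$.

If $e_i\in E_{p-1}$, take $v=0$. Otherwise the dimensions increase at every step, so $\dim E_p\ge p$. The relation $Yv\in\ell(v)e_i+E_{p-1}$ then defines a linear functional $\ell$ on $E_p$. It has the form $\ell(v)=x\cdot v/\sqrt N+\ell_0(v)$, where $x$ is row $i$ of $X$ and $\ell_0$ depends only on the other rows. Apply Lemma 8 to the projection onto the complex conjugate of $E_p$. W.o.p. the norm of $\ell$ is at least $1/N$, which proves (D2).

Put $h=N^{-3p}$. In the disc $|w|<h$, discard the eigenvalues of $Y$ and all points within $h/N^2$ of a root of some $q_i$. This removes a fraction at most $N^{-2}$ of the area. For any remaining $w$, set $R=(Y-w)^{-1}$. By (D2),

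$$q_i(w)Re_i=w^pRv_i+R(Y^p-w^p)v_i-R\big(q_i(Y)-q_i(w)\big)e_i.$$

Here $|q_i(w)|\ge(h/N^2)^{p-1}$. The last two terms are polynomials in $Y$ applied to $v_i$ and $e_i$. We bound the last one by writing $q_i(Y)/q_i(w)$ as a product of factors $1+(Y-w)/(w-\zeta)$ over the roots $\zeta$. On $\mathcal G$ this gives

$$|Re_i|\le hN^{2p-1}\|R\|+N(CN^2/h)^p.$$

Since $\|R\|\le\sqrt N\max_i|Re_i|$, the first term can be absorbed, and $\|R\|\le N^{4p^2}$ for large $N$.

Now average over $z_0$. The points $z$ of any bounded set at which

$$s_N(M-z)\ge N^{-4p^2}\tag{D3}$$

fails have expected area $O(N^{-2})$. This holds under $\nu$ and under every law with polynomially bounded density with respect to $\nu$.

*Hermitization.* By Fubini and Borel–Cantelli, almost surely (D1) and (D3) hold for almost every $z$ and all large $N$. For small $\delta>0$ they give

$$\frac1N\sum_{0\le j\le\delta N}\log^+\frac1{s_{N-j}(M-z)}\le C\sqrt\delta+CN^{-1/4}\log N.$$

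Convergence in $*$-moments shows that the singular value distribution of $M-z$ converges to the distribution of $|a-z|$. The last bound makes the logarithm uniformly integrable. So for almost every $z$,

$$\frac1N\log|\det(z-M)|\to\tau(\log|z-a|)=\int\log|z-\zeta|\,dm_D(\zeta).$$

These functions are bounded in $L^2_{\rm loc}$, because the eigenvalues are bounded. They therefore converge in $L^1_{\rm loc}$. Taking Laplacians, as in Girko's method [26], shows that the empirical eigenvalue distribution converges to $m_D$.
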